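# Tails of Channel Fragmentation in Dynamic Spectrum Access Systems: Sharp Orders for Three Scan Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coffman, Robert, Simatos, Tarumi and Zussman proved that, in a spectrum operating at capacity, the total number $\sigma$ of fragments and gaps has some exponential moment that stays bounded over time. We determine how far this result can be improved for each of their three allocation algorithms. Request sizes are uniform on $(0,\alpha]$ for any fixed $\alpha\le1$, residence times are exponential, and the spectrum starts empty. Under the Largest-First Scan, which fragments least on average in their experiments, the exponential order is optimal: we construct a scenario that reaches $k$ fragments with probability $e^{-O(k)}$. Under the Linear and Circular Scans, the long-run probability that $\sigma\ge k$ is $e^{-\Theta(k\log k)}$, so all exponential moments stay bounded. No scan rule has a tail of smaller order. The proof for these two scans rests on a polynomially sublinear bound on the spectral sensitivity of a class of branching programs of unrestricted width.

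## 1. Introduction

A Dynamic Spectrum Access system can serve a request for bandwidth with a channel made of several disjoint frequency intervals, called fragments. No bandwidth is then lost for being in the wrong place. The price is that the system must keep track of every fragment and of every gap between fragments. The probability that a table of size $k$ overflows is therefore governed by the tail of their total number $\sigma$.

Coffman, Robert, Simatos, Tarumi and Zussman [5] introduced a stochastic model of such a system, in which requests are always waiting and fragments may be arbitrarily small. Their main theorem states that, at the departure times $t_n$,
$$\sup_n \mathbb E\big(e^{\eta\sigma(t_n)}\big)<\infty\quad\text{for some }\eta>0. \tag{1}$$
They also simulated three algorithms: the Linear Scan (LS), the Circular Scan (CS) and the Largest-First Scan (LFS). For small requests, LFS produced more than three times fewer fragments on average than the other two.

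This paper asks whether (1) is the best possible. The answer depends on the algorithm, and the ranking seen in the averages is reversed far out in the tail.

### Main Results

Fix $\alpha\in(0,1]$. Request sizes are uniform on $(0,\alpha]$, residence times are exponential, and the spectrum starts empty. Put
$$\overline P(k)=\sup_n\mathbb P(\sigma(t_n)\ge k),\qquad P_\infty(k)=\limsup_{n\to\infty}\mathbb P(\sigma(t_n)\ge k).$$
We bound $\overline P$ from above and $P_\infty$ from below, so the following estimates, as $k\to\infty$, hold for both.

| Algorithm | Tail | |
|---|---|---|
| Any scan rule | between $e^{-k\log k-O(k)}$ and $e^{-\Omega(k)}$ | Theorem 1 |
| LFS | $e^{-\Theta(k)}$ | Theorem 2 |
| LS and CS | $e^{-\Theta(k\log k)}$ | Theorem 3 |

Thus, under LFS, the supremum in (1) is infinite for large $\eta$. Under LS and CS it is finite for every $\eta$, and (1) even holds with $\sigma\log\sigma$ in place of $\sigma$. The implied constants depend on $\alpha$. We make no claim about the value of $k$ at which the ranking reverses.

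Each admission cuts the spectrum at a random point, and the issue is whether $k$ such cuts can all survive. LFS sorts gaps by length. We exploit this to keep cuts alive in whatever spatial order they arrive, at a constant average cost in log-probability per cut.

LS and CS sort gaps by position. For them we show that, once the other data are fixed, only a fraction $k^{-\Omega(k)}$ of the spatial orders lets all $k$ cuts survive. Such orders correspond to walks in the sensitivity graphs of certain branching programs, and Theorem 4 bounds the largest eigenvalue of those graphs.

### Related Work

The closest work is [5]. To our knowledge, (1) is the strongest previous tail bound for this model, and no lower bound on the tail has been published. The number of channels, with fragmentation ignored, was studied by Kipnis and Robert [10]. Bender et al. [3] recently obtained tight bounds for memory allocation with fragmented requests. Those concern competitive ratios on adversarial inputs and do not give tail estimates here. The upper bound in Theorem 1 is essentially (1), stated for every scan rule. We give a separate proof because we need a stronger fact about the ages of cuts.

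The largest eigenvalue of the sensitivity graph is central to Huang's proof of the sensitivity conjecture [9], and was studied as *spectral sensitivity* by Aaronson et al. [1]. Theorem 4 covers branching programs in which each variable labels a single node (see [7]), and we know of no earlier sublinear bound for that class. The use of merging trajectories to limit the power of bounded-width programs appears in work of Brody and Verbin [4].

We borrow three devices: the weighted contraction of Hairer and Mattingly [8] in Lemma 3, Parry's maximal-entropy chain [11] in the Appendix, and, in Lemma 4, a sweep encoding in the spirit of the counting of rectangulations [2].

### Organization of the Paper

Section 2 describes the model. Section 3 proves the bounds common to all scan rules. Section 4 gives the construction for LFS, and Section 5 treats LS and CS. Section 6 concludes. The eigenvalue bound is proved in the Appendix.

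## 2. The Model

### System Model

The spectrum is $[0,1]$. Requests wait in an infinite first-come-first-served queue. The request at the head is admitted as soon as its size is at most the total free bandwidth, and it is *blocked* until then. An admitted request receives a *channel*, which does not move until the request departs. *Gaps* are the maximal free intervals, and *fragments* are the maximal intervals of a channel.

A *scan rule* orders the gaps, using past allocations and departures but not the sizes of waiting requests. The new channel takes whole gaps in that order until what it still needs fits in the next gap. It takes this last amount from the left end of that gap. The three rules of [5] are as follows.

- **LS** orders the gaps from left to right.
- **CS** orders them cyclically from left to right, starting with the gap that contains the unused part of the last gap of the previous allocation. If departures have enlarged that gap, the enlarged gap comes first.
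- **LFS** orders them by decreasing length.

### Notation and Probability Model

Request sizes are independent and uniform on $(0,\alpha]$. Residence times are independent mean-1 exponentials, so each departure picks one of the current channels uniformly at random.

*Epoch* $0$ is the initial filling of the empty spectrum at $t_0=0$. For $n\ge1$, epoch $n$ consists of the departure at $t_n$ and the admissions that it allows. Quantities at $t_n$ are read at the end of the epoch. We write $R$ for the number of channels, $h$ for the free bandwidth and $u$ for the size of the head request. A *fresh moment* is a moment just after an admission, before the size of the next request is looked at.

The *owner* of a point is its channel, or "free". A *cut* is a point whose two sides have different owners, so
$$\sigma=1+\text{number of cuts}.$$
Fix the earlier requests and the departures that precede an admission. The point where the allocation stops is then a piecewise translation of the request size. Hence, almost surely, there are no exact fits and no two cuts are ever made at the same point. Each admission creates one cut and erases none. A departure creates no cut, and erases exactly the cuts between the departing channel and the gaps.

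The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Logarithms are natural.

## 3. Numbers of Channels and Cuts

**Theorem 1.** *Under every scan rule, for all $k\ge2$,*
$$e^{-k\log k-Ck}\le P_\infty(k)\le\overline P(k)\le Ce^{-ck}.$$

Let $\Phi=\exp\big(R+3(h-u)/\alpha\big)$, and let $\Phi_n$ be its value at $t_n$. Since $-\alpha\le h-u<0$ at that time, we have $e^{R(t_n)-3}\le\Phi_n\le e^{R(t_n)}$.

**Lemma 1.** *There is a constant $b$ such that $\mathbb E(\Phi_{n+1}\mid\text{past})\le\Phi_n/2+b$. Moreover, $\sup_n\mathbb E\,\Phi_n\le C$.*

*Proof.* An admission multiplies $\Phi$ by $e^{1-3U/\alpha}$, where $U$ is the size of the new head request. This factor has mean less than $e/3<1$. By optional stopping, a run of admissions does not increase the mean of $\Phi$. In particular, $\mathbb E\,\Phi_0\le e^{3/\alpha}$.

The departure of a channel of size $s$ multiplies $\Phi$ by $e^{-1+3s/\alpha}\le e^{-1}(1+20s/\alpha)$, and $s$ has conditional mean at most $1/R$. If $R\ge60/\alpha$, the mean factor is at most $4/(3e)<1/2$. Otherwise the new value is at most $b=e^{2+60/\alpha}$. ∎

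**Lemma 2.** *For every $r$ there are $N$ and $p>0$ with the following property. From any state with $R\le r$, with probability at least $p$, the system reaches within $N$ epochs a fresh moment at which $h<\alpha/2$ and every channel has size in $(\alpha/8,\alpha/4]$.*

*Proof.* Let $N_0=\lceil16/\alpha\rceil$. Require that the $N_0$ requests behind the head have sizes in $(\alpha/8,\alpha/4]$, and that the oldest channel leave at each departure until the last of them is admitted. This takes at most $r+N_0+1$ departures and has probability bounded below.

Fewer than $8/\alpha$ of these requests fit in the spectrum together. So more than $8/\alpha$ of them were admitted before the final epoch, and at least one had already left. All older channels had therefore left too. Just before the final epoch, the head and all the channels thus had sizes in $(\alpha/8,\alpha/4]$. Hence $h<\alpha/4$ before its departure, and $h<\alpha/2$ afterwards. ∎

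**Lemma 3.** *For $n\ge m\ge1$, the probability that some cut created at or before epoch $n-m$ is present at $t_n$ is at most $Ce^{-cm}$.*

*Proof.* Fix a cut. At the fresh moment of Lemma 2, the next request exceeds $3\alpha/4$ with probability $1/4$. It is then blocked, and it stays blocked after any one departure. With probability at least $(\alpha/8)^2$, the one or two channels touching the cut are the next to leave, which erases the cut if it is still present. Hence there are $N$ and $p>0$ such that, whenever $\Phi_n\le8b$, the cut is erased within $N$ epochs with probability at least $p$.

Put $\theta=p/(4b)$ and $\Psi_n=(1+\theta\Phi_n)\mathbf 1\{\text{the cut is present at }t_n\}$. Lemma 1 gives $\mathbb E(\Phi_{n+N}\mid\text{past})\le\Phi_n/2+2b$. So, if the cut is present at $t_n$,
$$\mathbb E(\Psi_{n+N}\mid\text{past})\le\begin{cases}1-p/2+\theta\Phi_n/2,&\Phi_n\le8b,\\ 1+3\theta\Phi_n/4,&\Phi_n>8b.\end{cases}$$
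Both bounds are at most $\rho\Psi_n$ for a constant $\rho<1$. A cut present at $t_i$ therefore survives $j$ more epochs with conditional probability at most
$$\min(1,C\Phi_ie^{-cj})\le C\Phi_i^{1/2}e^{-cj/2}.$$
Epoch $i$ creates at most $R(t_i)\le C\Phi_i^{1/2}$ cuts. Sum over $i\le n-m$ and apply Lemma 1. ∎

### Proof of Theorem 1

The last $m$ epochs up to $t_n$ contain at most $R(t_n)+m$ admissions. If no older cut is present, then $\sigma(t_n)\le1+R(t_n)+m$. Lemmas 1 and 3 with $m=\lceil k/3\rceil$ give the upper bound.

In particular, $\sigma(t_n)\le C$ with probability at least $1/2$, for every $n$. From such a state, go to the fresh moment of Lemma 2, and let the next request have size in $(h,h+\alpha/16)$. It is admitted after exactly one departure. This proves the following.

**(A)** *For every $n$, with probability at least $c$, the system reaches within $C$ epochs after $t_n$ a fresh moment with $\sigma\le C$ and $\alpha/16<h<\alpha/4$.*

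A union bound gives a second fact.

**(B)** *Suppose that, for every $n$, the probability that $\sigma(t_j)\ge k$ for some $j\in[n,n+N]$ is at least $q$. Then $P_\infty(k)\ge q/(N+1)$.*

After the moment in (A), the next $k$ requests are all smaller than $\alpha/(16k)$ with probability $(16k)^{-k}$. They are then admitted at once, and (B) gives the lower bound. ∎

## 4. A Lower Bound for the Largest-First Scan

**Theorem 2.** *Under LFS, $P_\infty(k)\ge e^{-Ck}$ for all $k\ge1$.*

It suffices to treat large $k$. Starting from the moment in (A), we prescribe $O(k)$ departures and admissions that produce $k$ fragments, and show that they have probability at least $e^{-Ck}$.

The plan is to shave a short piece off each of many intervals, in any order, and to gather the shavings in one channel. Auxiliary intervals of suitable lengths let LFS separate the shavings from the intervals that they came from. Each stage makes the auxiliary intervals needed by the next.

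We use two facts throughout. First, if the free bandwidth is less than $\alpha$, the request sizes that put the cut in a given subset $E$ of the free set have probability $|E|/\alpha\ge|E|$. Second, an LFS allocation whose cut falls in a given gap takes every longer gap and no shorter one.

### Clearing an Interval

At the moment in (A), the longest gap has length at least $2g$, for a constant $g>0$. Admit a request of size in $(g,3g/2)$. Its channel is a single interval. Admit a second request that leaves $h<g/200$. Let the third request have size in $(h,h+g/200)$, and let the first of these channels leave.

The third request is then admitted in the vacated gap. With probability at least $c$, we have reached a fresh moment with one gap of length at least $0.99g$, the other gaps having total length less than $g/200$. The channels now present are called *permanent*. They never leave during the construction.

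### Parameters and Initial Layout

Let $\ell=g/100$ and $b_i=100^{i+1}$. Choose $L$ with $b_0\cdots b_{L-1}\le k<b_0\cdots b_L$. Then $L=O(\sqrt{\log k})$ and $b_L=k^{o(1)}$. Define
$$n_{L+1}=1,\qquad n_L=\Big\lceil\frac{k}{b_0\cdots b_{L-1}}\Big\rceil\le b_L,\qquad n_i=b_in_{i+1}\quad(i<L),$$
$$w_0=\frac{\ell}{100k},\qquad w_{i+1}=(b_i+30)w_i,\qquad d_i=\frac{w_0}{b_i},$$
$$\nu_{-1}=0,\qquad \nu_i=2(b_i+3\nu_{i-1})+1\le3b_i.$$
Thus $k\le n_0\le2k$.

A *kit of level $i$* consists of the following families of intervals:

- a *working family* of $n_i$ intervals with lengths in $(w_i,w_i+d_i)$;
- $\nu_{i-1}$ triples of *buffer families*, each family having $n_{i+1}$ intervals. In a triple, the lengths lie in $(\tau,\tau+d_i)$ for $\tau=4w_{i-1}$, $2w_{i-1}$ and $d_i$ respectively.

Each interval of the kit is flanked by two *separators*, which are occupied intervals of length more than $d_i$. Each family is held by its own channels. These hold no part of the other families or of the separators, but may hold unrelated pieces of spectrum.

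If the separators are shorter than $2d_i$, the total length of one interval from each buffer family, of $j\le b_i$ working intervals, and of the separators around them is at most
$$jw_i+6\nu_{i-1}w_{i-1}+2\nu_id_i\le(j+24)w_i. \tag{2}$$

By consecutive admissions, one for each interval, carve the following from the left of the cleared gap:

1. a *sentinel*, with length in $(k^{-2},2k^{-2})$;
2. a permanent channel and then a *first separator*, both with lengths in $(\ell,2\ell)$;
3. the intervals of a kit of level $L$, each followed by a separator with length in $(d_L,2d_L)$;
4. another permanent channel, with length in $(\ell,2\ell)$.

Since $\prod_i(1+30/b_i)<1.4$, inequality (2) bounds the length of item 3 by $25n_Lw_L\le35n_0w_0<\ell$. What remains of the cleared gap is called the *gate*. Its length $\gamma$ is at least $0.9g$. Everything outside the gate and the permanent channels has total length less than $g/20$.

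The channels holding the separators and the sentinel form the *wall*. Finally, admit a request of size in $(0.8\gamma,0.9\gamma)$. It occupies the left end of the gate and is called the *plug*.

### Long and Short Moves

The plug lets us release several channels with no admission in between. A *move* proceeds as follows. The next request is to be the new plug. Its size is in $(0.8\gamma,0.9\gamma)$ for a *long* move and in $(0.6\gamma,0.7\gamma)$ for a *short* move. It is blocked while the old plug stays, because $h<0.4\gamma+g/20<0.6\gamma$. Specified channels leave, and then the old plug leaves.

In a long move, all channels meeting the gate leave. A short move always follows a long one, and the plug is the only channel meeting the gate that leaves. In both cases the new plug takes the left end of the gate, and leaves beside it a gap longer than $0.1\gamma>g/20$. This is the longest gap, so it is absorbed by the next admission whose cut falls outside the gate.

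### Passes

For $i=L-1,\dots,0$, *stage $i$* turns a kit of level $i+1$ into a kit of level $i$. It consists of $\nu_i$ *passes*, during which the wall stays in place. Write $w=w_i$ and $d=d_i$.

A pass has a target $\tau\in[d,w]$. It removes a *shaving*, with length in $(\tau,\tau+d)$, from the right end of every working interval. What remains is still called a working interval, and we check below that it is always longer than $5w$.

Each pass uses a new triple $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of buffer families. Since $2d_{i+1}<d\le w$, the lengths are ordered as follows.

| working intervals | $\mathcal B_1$ | $\mathcal B_2$ | shavings | $\mathcal B_3$ |
|---|---|---|---|---|
| $>5w$ | in $(4w,5w)$ | in $(2w,3w)$ | in $(d,2w)$ | $<d$ |

At the start of a pass, the channels holding its triple are declared *active*. So are those holding the working family, in the first pass of a stage. A channel stays active until it leaves. The pass consists of $n_{i+1}$ *rounds*, each with two parts.

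**(a)** Make a long move in which all active channels leave. Admit a first request whose cut falls in any working interval not yet shaved in this pass, at a distance in $(\tau,\tau+d)$ from its right end. Admit a second request whose cut falls in any interval of $\mathcal B_1$, within $w$ of its left end. Both new channels are active.

**(b)** Make a short move in which the *collector* of this pass leaves, if there is one yet. Admit a third request, declared active, whose cut falls anywhere in $\mathcal B_2$. Admit a fourth request whose cut falls anywhere in $\mathcal B_3$. It is the new collector.

We claim that the rounds can be carried out, and that after each one the collector holds all the shavings of the pass and no part of the gate, of the working intervals or of $\mathcal B_1$.

Assume this for the preceding round, if any. After the long move, every working interval and every interval of $\mathcal B_1$ is free. Its neighbors belong to the wall or to collectors, so it is a whole gap. The first request leaves $\mathcal B_1$ untouched. The second takes all the working intervals that are still free. Neither takes the new shaving or any part of $\mathcal B_2$ or $\mathcal B_3$.

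After the short move, therefore, all shavings of the pass and all intervals of $\mathcal B_2$ and $\mathcal B_3$ are whole gaps. The free pieces of $\mathcal B_1$ are longer than $3w$. So the third request takes them, together with the free part of the gate, and takes no shaving and no part of $\mathcal B_3$. The fourth request takes all the shavings. This proves the claim.

The last collector of each pass stays in place during the remaining passes of the stage. No round allocates any part of the sentinel, because $2k^{-2}<d_L$ for large $k$.

### Stages

In stage $i$, the odd-numbered passes have target $d_i$ and make separators. Of the even-numbered passes, $b_i$ have target $w_i$ and make the new working family. The other $3\nu_{i-1}$ make the new buffer families. By (2), each old working interval loses at most $(b_i+24)w_i$, so it keeps length more than $6w_i$, as required. The result is a kit of level $i$.

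If $i\ge1$, we end the stage by rebuilding the wall, which keeps the number of channels small. The wall channels and the collectors of the odd-numbered passes leave, the holder of the first separator last. The size of the waiting request is chosen so that, after all these departures, its cut falls in the sentinel, which is then a whole gap.

This allocation leaves free only gaps no longer than the sentinel. There are $O(k)$ gaps, so it leaves $O(1/k)<\ell$ free bandwidth. The last departure frees more than $\ell$, so the request is indeed blocked until then. Its channel contains all the new separators, the first separator and the occupied part of the sentinel. It does not meet the gate, which is fully occupied. This channel is the new wall.

After stage $0$, the working family consists of $n_0\ge k$ distinct fragments.

### Proof of Theorem 2

It remains to bound the probability of the scenario. Stage $i$ has $\nu_in_{i+1}\le3n_i$ rounds. At most $Cb_{i+1}$ channels are present during it. It involves $O(n_i+b_{i+1})=O(n_i)$ departures, each of which is the prescribed one with probability at least $c/b_{i+1}$. Each plug has a suitable size with probability at least $c$.

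In each round, the second, third and fourth requests are each suitable with probability at least
$$n_{i+2}d_{i+1}\ge\frac{kw_0}{(b_0\cdots b_{i+1})\,b_{i+1}}\ge e^{-C(i+1)^2}.$$
The first request is suitable with probability at least $jd_i$ when $j$ working intervals remain to be shaved. Over a pass, these factors multiply to
$$n_{i+1}!\,d_i^{\,n_{i+1}}\ge(n_{i+1}d_i/e)^{n_{i+1}}\ge e^{-Cn_{i+1}(i+1)^2}.$$
The initial layout and the rebuilt walls need $k^{o(1)}$ further requests, each suitable with probability at least $k^{-2}$.

Since $n_i\le2k\cdot100^{-i}$, the scenario takes $O(k)$ epochs and has probability at least
$$\exp\Big(-k^{o(1)}-C\sum_{i<L}n_i(i+1)^2\Big)\ge e^{-Ck}.$$
Facts (A) and (B) complete the proof. ∎

## 5. The Linear and Circular Scans

**Theorem 3.** *Under LS and under CS, $\overline P(k)\le Ce^{-ck\log k}$ for all $k\ge2$.*

Theorem 1 supplies the matching lower bound. We first state a general inequality, and then apply it to the succession of owners of a point of the spectrum.

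### A Bound on Spectral Sensitivity

**Definition.** A *funnel program* with $m$ variables consists of a finite set $\Omega$, a start state $s\in\Omega$, and $m$ *layers*. Layer $t$ is a pair of maps $\varphi_t^0,\varphi_t^1:\Omega\to\Omega$ for which there is a set $D_t\subseteq\Omega$ such that

- the two maps agree outside $D_t$;
- on $D_t$, the map $\varphi^1_t$ takes at most one value and $\varphi_t^0$ takes at most two.

The program computes $f(x)=\varphi_m^{x_m}\circ\cdots\circ\varphi_1^{x_1}(s)$ for $x\in\{0,1\}^m$. Its *sensitivity graph* joins two inputs if they differ in one coordinate and give different outputs. Let $A_f$ be the adjacency matrix of this graph.

A layer followed by an arbitrary fixed map is again a layer of this kind.

**Theorem 4.** *Let $\delta=10^{-6}$. Every funnel program with $m$ variables satisfies $\|A_f\|\le120\,m^{1-\delta}$, whatever the size of $\Omega$.*

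The proof is in the Appendix. Some condition on the layers is necessary: with layers that may swap two states, one can compute parity, for which $\|A_f\|=m$.

### Schedules and Starting Points

Fix $n$ and $m\ge1$. The *window* consists of the last $m$ epochs up to $t_n$, or of all epochs up to $t_n$ if $n<m$. Condition on the history before the window, including the size of the head request. The cuts present at that time are called *old*. Number the admissions in the window, and their channels, $1,\dots,a$, and let $Y_v$ be the cut made by admission $v$. A cut *survives* if it is present at $t_n$.

**Proposition 1.** *Suppose that there are at most $m$ old cuts. Under LS or CS, the conditional probability that $a\le2m$ and at least $k$ of $Y_2,\dots,Y_a$ survive is at most $C_1^m(120e\,k^{-\delta})^k$, where $C_1>1$ depends only on $\alpha$.*

A *schedule* specifies which channel leaves and how many requests are admitted at each epoch of the window. Its *weight* is the product of $1/R$ over its departures. For given admission counts, the weights sum to at most $1$. So the schedules with $a\le2m$ have total weight at most $2^{3m}$.

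Given the schedule, $Y_1$ is a constant, and $Y_1,\dots,Y_a$ determine all the allocations. For $v\ge2$, given the earlier sizes, $Y_v$ is a piecewise translation of the size of request $v$. Hence, for every measurable $E$,
$$\mathbb P\big(\text{the schedule occurs and }(Y_2,\dots,Y_a)\in E\big)\le\text{weight}\cdot\alpha^{-2m}|E|. \tag{3}$$

Fix a schedule and a set $K\subseteq\{2,\dots,a\}$ of size $k$. We must bound the volume of the feasible vectors $(Y_2,\dots,Y_a)$ for which all cuts indexed by $K$ survive. We ignore the null set on which two cut positions coincide.

Let $O_v$ be the point where scan $v$ starts. Under LS we take $O_v=0$. Under CS, $O_1$ is a constant, and $O_v=Y_{v-1}$ for $v\ge2$ unless channel $v-1$ leaves before admission $v$. In that case we call $v$ a *reset*. The cut $Y_{v-1}$ is then erased, so $v-1\notin K$. The point $O_v$ is the nearest cut to the left of $Y_{v-1}$ that is present just before admission $v$, or $0$ if there is none.

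List the origin, the old cuts and $Y_1,\dots,Y_a$ from left to right. The *code* records, for each place in this list, the number of resets that start there. It also records, for each $v$, whether scan $v$ *wraps*, that is, whether $Y_v<O_v$. The list has at most $3m+1$ entries and there are at most $2m$ admissions, so there are at most $2^{7m+1}$ codes.

**Lemma 4.** *The schedule, the code, the values $(Y_v)_{v\notin K}$ and the unordered set $\{Y_v:v\in K\}$ determine $O_v$ for every reset $v$.*

*Proof.* Visit the listed points from right to left. On reaching a point $q$, call a reset $v$ *pending* if $Y_{v-1}>q$ and $O_v$ has not yet been found. The pending resets are known, because $v-1\notin K$. If $q=0$, they all start at $q$. Otherwise a pending reset $v$ starts at $q$ exactly when the cut $q$ is present just before admission $v$. The code gives the number $j$ of such resets.

If $q$ is old, they are the $j$ smallest pending indices. If $q=Y_w$ with $w\notin K$, they are the $j$ smallest pending indices exceeding $w$. If $q=Y_w$ with $w\in K$, the cut is present for all $v>w$. They are then the $j$ largest pending indices, and we do not need to know $w$. ∎

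### Proof of Proposition 1

Fix the data of Lemma 4, and let $y_1<\dots<y_k$ be the unordered set. We count the bijections $\pi:\{1,\dots,k\}\to K$ such that the choice $Y_{\pi(i)}=y_i$ is feasible, has the given code and lets these $k$ cuts survive.

Follow a point $y$ of the spectrum. Its *state* just before admission $v$ is its channel if it is occupied. If it is free, its state is $\mathsf L$ or $\mathsf R$, according as $y<O_v$ or $y>O_v$. Put $O_{a+1}=0$, so that the final state identifies the owner at $t_n$.

The next state is computed from the bits $\xi_v=\mathbf 1\{y>Y_v\}$ and $\zeta_v=\mathbf 1\{y>O_{v+1}\}$ in three steps.

1. If scan $v$ does not wrap, $\mathsf L$ stays free and $\mathsf R$ is *tested*. If it wraps, $\mathsf R$ goes to channel $v$ and $\mathsf L$ is tested. The tested state goes to channel $v$ if $\xi_v=0$, and stays free if $\xi_v=1$.
2. The channels that leave before the next admission (or by $t_n$, if $v=a$) become free.
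3. Everything free is labeled $\mathsf L$ if $\zeta_v=0$, and $\mathsf R$ if $\zeta_v=1$.

For each $i$, define a program $f_i$ whose variables are $(\xi_v)_{v\in K}$. Under CS, set $\zeta_v=\xi_v$ for $v\in K\setminus\{a\}$. Freeze all other bits, and the state before admission $1$, at their values just to the right of $y_i$. By Lemma 4, the program $f_i$ does not depend on $\pi$.

Each transition with $v\in K$ is a funnel layer. If $\zeta_v$ is frozen, let $D_v$ consist of the tested state. If $\zeta_v=\xi_v$, let $D_v$ consist of the states that end up free when $\xi_v=1$. These all go to $\mathsf R$ when $\xi_v=1$, and to $\mathsf L$ or channel $v$ when $\xi_v=0$. The other states are unaffected by $\xi_v$. Transitions with $v\notin K$ are fixed maps, and can be absorbed into the preceding layer or into the start state. So $f_i$ is a funnel program with $k$ variables.

Let $x^{(i)}$ be the indicator vector of $\{\pi(1),\dots,\pi(i)\}$. Then $f_i(x^{(i)})$ is the final owner just to the right of $y_i$.

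Also, $f_i(x^{(i-1)})$ is the final owner just to the left of $y_i$. Indeed, the only frozen bits that differ between the two sides are the bits $\zeta_{v-1}$ of resets $v$ with $O_v=y_i$. They do not affect the left side, which is occupied just before admission $v$.

Since the cut at $y_i$ survives, $x^{(i-1)}$ and $x^{(i)}$ are adjacent in the sensitivity graph of $f_i$. By Theorem 4, the number of bijections is at most
$$\big(A_{f_1}\cdots A_{f_k}\big)_{\mathbf 0,\mathbf 1}\le(120\,k^{1-\delta})^k.$$
The set $\{0<y_1<\dots<y_k<1\}$ has volume $1/k!\le(e/k)^k$. Integrating also over the other $Y_v$, we get volume at most $(120e\,k^{-\delta})^k$ for each code. Sum over the codes, the at most $2^{2m}$ sets $K$ and the schedules, using (3). ∎

### Proof of Theorem 3

Each of the following events has probability at most $Ce^{-cm}$:

- some old cut survives (Lemma 3);
- there are more than $m$ old cuts (Theorem 1);
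- $a>2m$, which forces $R(t_n)>m$ (Lemma 1).

Outside these events, $\sigma(t_n)\ge k+2$ implies that at least $k$ of $Y_2,\dots,Y_a$ survive. Hence
$$\overline P(k+2)\le Ce^{-cm}+C_1^m(120e\,k^{-\delta})^k.$$
Take $m=\lceil\delta k\log k/(2\log C_1)\rceil$. ∎

## 6. Conclusions

For every fixed $\alpha$, the three algorithms of [5] lie at the two ends of the range open to scan rules. LFS has a tail of the heaviest possible order, so the exponential order in (1) cannot be improved for it. LS and CS have tails of the lightest possible order, the same as that of the number of channels.

We have not determined the constants in the exponents or their dependence on $\alpha$. In particular, the value of $\delta$ has not been optimized. The OR function, for which $\|A_f\|=\sqrt m$, shows that $\delta$ cannot exceed $1/2$.

## Appendix: Proof of Theorem 4

We use Shannon entropy $H$ and two standard inequalities [6]. *Gibbs' inequality* states that $H(V\mid V')\le\mathbb E\log(1/q(V\mid V'))$ for nonnegative weights with $\sum_vq(v\mid v')\le1$. *Pinsker's inequality* states that $2\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(p\|q)$, where TV is total variation distance and KL is relative entropy.

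For a uniformly random two-coloring $\chi$ of $\Omega$, we have $A_f=2\,\mathbb E A_{\chi\circ f}$. Adding identity layers at the front does not change the norm. Since $2\cdot32\cdot\sqrt3<120$, it suffices to prove
$$\lambda:=\|A_f\|\le\sqrt3\,m^{1-\delta}$$
when $f$ takes two values, $\lambda>0$, and $m=B^L$ with $B=32$. Put $\Delta=\log(m/\lambda)\ge0$.

The idea is as follows. The position of a flipped variable carries entropy $\log\lambda$, and the program has forgotten all of it by the last layer. It forgets only when trajectories merge. Merging at many scales needs many trajectories, but each layer starts at most three.

### Blocks and Outlets

The *main trajectory* under $x$ is the one that begins at the start state. Partition the layers into consecutive *blocks* of length $B^j$, for each level $j=0,\dots,L$. A block $J$ of positive level has children $J^1,\dots,J^B$, from first to last. Let $e(x,J)$ be the state of the main trajectory at the end of $J$. Write $x^t$ for $x$ with coordinate $t$ flipped.

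An *outlet* of layer $t$ is a pair $(t,s')$ with $s'\in\varphi_t^0(D_t)\cup\varphi_t^1(D_t)$. Its trajectory begins at $s'$ just after layer $t$. There are at most $3m$ outlets. Let $N(x,w,J)$ count the outlets of layers in $J$ whose trajectory under $x$ is at $w$ at the end of $J$. Put
$$S(x,J)=N(x,e(x,J),J).$$

**Lemma 5.** *Let $z$ and $x=z^t$ be adjacent in the sensitivity graph, with $t\in J$. Every outlet counted by $N(z,e(x,J),J)$ is also counted by $S(x,J)$.*

*Proof.* The outlet has the same trajectory under $z$ and $x$ unless it enters layer $t$ in $D_t$. Suppose that it does. The main trajectory does so too, since $f(x)\ne f(z)$. If $z_t=1$, the outlet would join the main trajectory under $z$ and end $J$ at $e(z,J)\ne e(x,J)$, a contradiction. So $x_t=1$, and it joins the main trajectory under $x$. ∎

### A Random Edge

Let $\psi\ge0$ be a unit eigenvector of $A_f$ for $\lambda$. Choose $(Z,T)$ with
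$$\mathbb P(Z=z,\,T=t)=\psi(z)\psi(z^t)/\lambda\quad\text{whenever }f(z)\ne f(z^t),$$
and put $X=Z^T$. Then $(X,T)$ has the same law as $(Z,T)$, and
$$H(T\mid Z)=\mathbb E\log\frac{\lambda\psi(Z)}{\psi(X)}=\log\lambda.$$

Let $J_j$ be the block of level $j$ that contains $T$, let $I_j$ be the rank of $J_{j-1}$ among the children of $J_j$, and let $W_j=e(X,J_j)$. For $1\le j\le L$, define
$$\beta_j=H(I_j\mid X,J_j),\qquad u_j=H(W_{j-1}\mid Z,J_{j-1},W_j),\qquad v_j=H(I_j\mid Z,J_j,W_j).$$
Given $Z$, the pair $(J_0,W_0)$ is equivalent to $T$, and each pair $(J_{j-1},W_{j-1})$ determines $(J_j,W_j)$. The pair $(J_L,W_L)$ is determined by $Z$, because $f$ takes two values. The chain rule therefore gives
$$\sum_j\beta_j=\sum_j(u_j+v_j)=\log\lambda. \tag{4}$$

Finally, put $s_j=\mathbb E\log S(X,J_j)$ and $r_j=\mathbb E\log N(Z,W_j,J_j)$. Both counts include the outlet $(T,W_0)$. We have $s_0=r_0=0$ and $s_L,r_L\le\log(3m)$.

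### Bounding the Sum of the $u_j$

Fix $j$ and write $I=I_j$. Let $a_i$ be the number of outlets in the $i$th child of $J_j$ that are counted by $S(X,J_j)$, and let $M_i=a_i+\dots+a_B$. Let $o$ be the number of outlets in $J_{j-1}$ that are counted by $N(Z,W_j,J_j)$.

Given $(Z,J_{j-1},W_j)$, the number $o$ is at least the sum of $N(Z,w,J_{j-1})$ over the possible values $w$ of $W_{j-1}$. By Gibbs' inequality,
$$\mathbb E\log o\ge r_{j-1}+u_j.$$

Lemma 5 gives $o\le a_I$. Outlets in later children have the same trajectories under $Z$ and $X$. Also $S(X,J_{j-1})\le a_I$. Hence
$$N(Z,W_j,J_j)\ge o+\sum_{i>I}a_i\ge o\,\frac{M_I}{a_I},\qquad S(X,J_j)=M_1\ge S(X,J_{j-1})\frac{M_1}{a_I}.$$

For $a_i>0$ we have $a_i/\sqrt{M_i}\le2(\sqrt{M_i}-\sqrt{M_{i+1}})$, where $M_{B+1}=0$. So the weights $a_i/(2\sqrt{M_1M_i})$, which are functions of $(X,J_j)$, sum to at most $1$. Gibbs' inequality gives $\mathbb E\log(M_1M_I/a_I^2)\ge2\beta_j-\log4$. Altogether,
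$$s_j+r_j\ge s_{j-1}+r_{j-1}+u_j+2\beta_j-\log4.$$
Summing over $j$ and using (4),
$$\sum_ju_j\le2\Delta+2\log3+L\log4. \tag{5}$$

### Bounding the Sum of the $v_j$

For each possible value $(x,J)$ of $(X,J_j)$, consider three probability distributions on $\{0,1,\dots,B\}$:

- $p$, the conditional law of $I_j$;
- $\mu$, the uniform law on $\{1,\dots,B\}$;
- $q$, with $q_i=S(x,J^i)/S(x,J)$ for $i\ge1$ and $q_0=1-\sum_{i\ge1}q_i\ge0$.

Then $\mathbb E\,\mathrm{KL}(p\|q)=s_j-s_{j-1}-\beta_j$ and $\mathbb E\,\mathrm{KL}(p\|\mu)=\log B-\beta_j$. Summed over all levels, these two quantities total at most $2\Delta+\log3$.

Call $(x,J)$ *balanced* if $\mathrm{TV}(q,\mu)\le1/(4B)$. Pinsker's inequality gives $\mathrm{TV}(q,\mu)^2\le\mathrm{KL}(p\|q)+\mathrm{KL}(p\|\mu)$. By Markov's inequality,
$$\sum_j\mathbb P\big((X,J_j)\text{ is not balanced}\big)\le16B^2(2\Delta+\log3). \tag{6}$$

**Lemma 6.** *Let $x=z^t$ and $x'=z^{t'}$ both be adjacent to $z$ in the sensitivity graph, with $t\in J^i$, $t'\in J^{i'}$ and $i'+2\le i<B$. If $e(x,J)=e(x',J)$, then $(x,J)$ and $(x',J)$ are not both balanced.*

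*Proof.* Let $J'=J^{i'+1}$, which lies strictly between $t'$ and $t$. The outlets counted by $S(x',J')$ have the same trajectories under $x'$ and $z$, and these end $J$ at $e(x',J)=e(x,J)$. By Lemma 5 they are counted by $S(x,J)$.

They are not counted by $S(x,J')$, because $x$ and $x'$ agree on $J'$ while $e(x,J')=e(z,J')\ne e(x',J')$. So the value of $q_0$ for $(x,J)$ is at least $S(x',J')/S(x,J)$.

Moreover, $S(x',J^B)=S(x,J^B)$, because the two inputs agree on $J^B$ and their main trajectories end it in the same state. For a balanced pair, each of $q_1,\dots,q_B$ lies between $3/(4B)$ and $5/(4B)$. If both pairs were balanced, we would have
$$S(x',J')\ge\tfrac35S(x',J^B)=\tfrac35S(x,J^B)\ge\frac{9}{20B}S(x,J).$$
This gives $q_0>1/(4B)$, a contradiction. ∎

By Lemma 6, given $(Z,J_j,W_j)$, the balanced outcomes use at most three values of $I_j$: two consecutive ones and $B$. Apply Gibbs' inequality with weight $1/4$ on these values and $1/(4B)$ on each of the others. Together with (6), this gives
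$$\sum_jv_j\le L\log4+16B^2(\log B)(2\Delta+\log3). \tag{7}$$

### End of the Proof

Insert (5) and (7) into (4), and use $\log\lambda=L\log32-\Delta$. With $\kappa=16B^2\log B+2<10^5$, we obtain
$$\tfrac15\log m=L\log2\le\kappa\,(2\Delta+\log3).$$
Hence $\Delta\ge10^{-6}\log m-\frac12\log3$, that is, $\lambda\le\sqrt3\,m^{1-\delta}$. ∎
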